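# The Exact Price of Safe Learning for Online Nonlinear Control with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) keeps a stochastic system safe with high probability when the dynamics are known. Algorithms that retain such a guarantee while minimizing regret typically start from a calibrated model or a safe controller. We determine how safe learning can be with neither. The system is control-affine, with $m$ inputs, Gaussian noise, and an unknown part that is linear in known features. Suppose the barrier would certify failure probability $\delta$ under known dynamics. We give a learner that leaves the safe set with probability at most $\delta^{1/\rho-o(1)}$, using no initial data and no knowledge of the control directions. Here $\rho=m+1$ for affine barriers, $\rho=(m+2+\sqrt{m^2+4m})/2$ for concave barriers with convex input sets, and $\rho=m+2$ for arbitrary barriers. We prove that all three constants are optimal. None depends on the state dimension or the number of features. The same learner has $\widetilde O(\sqrt T)$ regret against the best CBF-constrained policy.

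**Keywords:** Safe reinforcement learning · Control barrier functions · Adaptive control · Rare events.

## 1 Introduction

A CBF turns a safety requirement on a trajectory into a constraint on each input [1]. Checking the constraint requires a model, and learning a model requires applying inputs that have not been checked.

Luo, Sun and Kapoor [2] combined stochastic CBFs with the optimistic algorithm LC³ [3] and obtained $\widetilde O(\sqrt T)$ regret over $T$ episodes. They assume that the barrier is valid for the true system. They also assume an initial model that is accurate to $O(\epsilon)$ at every state and input, and their safety guarantee holds up to an error proportional to $\epsilon$. Their procedure for obtaining that model samples from a design over the whole state-input space. The risk of the earliest stage of learning is therefore outside the analysis.

Later work gives square-root regret for constrained linear systems [4], near-optimal control by expanding a known safe region [5], and conformal margins for learned control-affine models [6]. Saligrama [7] shows that safety can force linear regret when it limits the available information. Closest to our setting, Capone et al. [8] need only a valid CBF and no backup controller. Their dynamics have no process noise, so sufficiently frequent derivative measurements identify a safe input before the state has moved far. They give no regret bound. The on-the-fly filter of [9] also concerns deterministic dynamics. Under process noise, information takes time to collect and the system may fail meanwhile. Survival bandits [10] capture this effect for finitely many arms with fixed reward laws.

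To our knowledge, the smallest achievable risk of learning with a CBF under process noise has not been determined. We show that learning divides the exponent of the certified failure probability by exactly the following factor in the worst case.

| Barrier | Factor $\rho$ | Value for $m=1$ |
|---|---|---|
| Affine | $m+1$ | $2$ |
| Concave, with convex input set | $(m+2+\sqrt{m^2+4m})/2$ | $(3+\sqrt5)/2$ |
| Arbitrary | $m+2$ | $3$ |

The usual analysis of optimism multiplies a confidence radius by an information gain, and so yields an exponent that deteriorates with the number of features. We avoid this by using infeasibility as information. If the estimated CBF constraint has no solution although the true one does, the estimate must be wrong in the at most $m+1$ feature directions available at the current state. Our filter discounts its past data in those directions.

The **main contributions** are: 1) a safety filter that attains these factors without calibration (Theorem 1), 2) an episodic algorithm that attains them together with square-root regret and no relaxation of the safe set (Theorem 2), and 3) matching lower bounds for all learners (Theorem 3).

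## 2 Preliminaries

### 2.1 Dynamical System and Stochastic Control

We consider

$$x_{h+1}=f_{W^\star}(x_h,u_h)+\varepsilon_h,\qquad f_W=\hat f+W\phi,\qquad \varepsilon_h\sim\mathcal N(0,I_n)\ \text{i.i.d.}\tag{1}$$

The state lies in $\mathbb R^n$ and the input in a compact set $\mathcal U\subset\mathbb R^m$. Any known positive definite noise covariance reduces to $I_n$ by a change of coordinates. The nominal model $\hat f$ and the features $\phi(x,u)\in\mathbb R^r$ are known, Borel, and affine in $u$, with $|\phi|\le1$. The matrix $W^\star$ is unknown and satisfies $\|W^\star\|_F\le C$. Both the drift and the input matrix may thus be entirely unknown.

We write $|\cdot|$ for the Euclidean norm and $\|W\|_\Lambda^2=\operatorname{tr}(W\Lambda W^\top)$. For a cost $c(x,u)\in[0,1]$, let $J^\pi(W)$ be the expected cost of running the policy $\pi$ for $H$ steps from $x_0$ under the model $W$.

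### 2.2 Discrete-time Control Barrier Functions and Their Risk Levels

The safe set is $\mathcal S=\{x:B(x)\ge0\}$ for a continuous function $B$, and $x_0\in\mathcal S$. A stochastic CBF condition restricts the mean of the next state.

**Definition 1.** A *barrier constraint* is a measurable family of nonempty closed sets $Z(x)\subseteq\mathbb R^n$, with $Z(x)=\mathbb R^n$ for $x\notin\mathcal S$. It has *risk level* $\delta_s$ if every process $x_{h+1}=z_h+\varepsilon_h$, with $z_h\in Z(x_h)$ a function of $x_0,\dots,x_h$, leaves $\mathcal S$ by time $H$ with probability at most $\delta_s$.

The constraint of [2] has the form $B(z)\ge(1-\eta)B(x)+\text{margin}$, and Proposition 1 there establishes its risk level. Two other standard constraints [11, 12] are, for $x\in\mathcal S$,

$$Z(x)=\{z:\mathbb E\,B(z+\varepsilon)\ge(1-\eta)B(x)+\mu\},\tag{2}$$

$$Z(x)=\{z:\mathbb E\,e^{-B(z+\varepsilon)}\le e^{-B(x)}\}.\tag{3}$$

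**Proposition 1 (Safety with known dynamics).** Constraint (3) has risk level $e^{-B(x_0)}$. If $B$ is $L$-Lipschitz, $\eta\in(0,1]$ and $\mu>0$, then (2) has risk level $He^{-\eta b^2/(2L^2)}$, where $b=\min\{B(x_0),\mu/\eta\}$.

*Proof.* Under (3), the process $e^{-B(x_h)}$ stopped at exit is a nonnegative supermartingale, and it exceeds $1$ at exit.

Under (2), let $\xi_h$ be $B(x_{h+1})$ minus its conditional mean. By Gaussian concentration it is conditionally sub-Gaussian with variance proxy $L^2$. Until exit, $B(x_{h+1})-b\ge(1-\eta)(B(x_h)-b)+\xi_h$. A first exit at time $h$ forces $\sum_{i<h}(1-\eta)^{h-1-i}\xi_i<-b$. This sum has variance proxy at most $L^2/\eta$. Take a union bound over $h$. ∎

**Assumption 1 (Valid barrier).** For every $x$ there is $u\in\mathcal U$ with $f_{W^\star}(x,u)\in Z(x)$.

This is the validity requirement of [2]. The learner is not told which inputs satisfy it.

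A constraint is of *affine type* if $Z(x)$ is a half-space for every $x\in\mathcal S$. It is of *convex type* if $\mathcal U$ and all $Z(x)$ are convex. Every constraint is of *general type*. In the three forms above, a nonconstant affine $B$ gives half-spaces and a concave $B$ gives convex sets. Let $s\in(\tfrac12,1)$ solve $s^2+ms=m$, and put

$$k=\begin{cases}m&\text{affine type},\\ m+s&\text{convex type},\\ m+1&\text{general type},\end{cases}\qquad\rho=k+1.$$

These are the values in the table.

### 2.3 Learning Objective

Fix a class $\Pi$ of policies $\pi:\mathbb R^n\to\mathcal U$, and let

$$\Pi_W=\{\pi\in\Pi:f_W(x,\pi(x))\in Z(x)\text{ for all }x\}.$$

The learner runs $T$ episodes from $x_0$, starting with no data. Its regret is

$$\mathrm{Regret}_T=\sum_{t<T}\sum_{h<H}c(x_h^t,u_h^t)-T\inf_{\pi\in\Pi_{W^\star}}J^\pi(W^\star).$$

It *fails* if $B(x_h^t)<0$ at any step of any episode. We seek sublinear regret together with the smallest possible failure probability. Throughout, $\ell=\ln(1/\delta_s)>0$, and all minimizers are chosen measurably.

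## 3 Algorithm and Analysis

Fix an accuracy parameter $\alpha\in(0,1]$, and set $\rho_\alpha=(1+\alpha)\rho$ and $\lambda=12/\alpha$. The information gain is

$$\gamma_N=\sup\ln\det\Big(I+\lambda^{-1}\sum_{j=1}^N\phi(x_j,u_j)\phi(x_j,u_j)^\top\Big)\le r\ln(1+N),$$

where the supremum is over all states and inputs.

### 3.1 Uncalibrated Model and Safety Guarantee

The filter stores an estimate $\widehat W$ and a matrix $\Lambda\succeq\lambda I$. At a state $x$, define

$$\hat z(u)=f_{\widehat W}(x,u),\qquad e(u)=\operatorname{dist}(\hat z(u),Z(x)),\qquad\psi(u)=\Lambda^{-1/2}\phi(x,u).$$

Thus $e(u)$ is the predicted violation and $|\psi(u)|$ measures the uncertainty of the prediction. The next lemma quantifies what infeasibility reveals. Its trace bound is the origin of the three constants.

**Lemma 1 (Infeasibility certifies estimation error).** Suppose Assumption 1 holds and $e>0$ on $\mathcal U$. Let $R=\min_{u\in\mathcal U}e(u)/|\psi(u)|$. There are explicit matrices $M\in\mathbb R^{r\times r}$ and $G\in\mathbb R^{n\times r}$, computed without $W^\star$, such that

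$$0\preceq M\preceq2I,\qquad\operatorname{tr}M\le k,\qquad\|G\|_F\le R,$$

and the error $E=(W^\star-\widehat W)\Lambda^{1/2}$ satisfies

$$q(E):=\|E\|_M^2+2\operatorname{tr}(GE^\top)\ge R^2.$$

The matrices are constructed in Appendix A.

**Algorithm 1: Safety Filter with Forgetting.** Before the first call, set $\widehat W=0$ and $\Lambda=\lambda I$. A call at state $x$ proceeds as follows.

1. If $e(u)=0$ for some $u\in\mathcal U$, choose any such $u$, for example the one nearest a nominal input. Set $R=0$, $M=0$ and $G=0$.
2. Otherwise choose $u$ minimizing $e(u)/|\psi(u)|$, and take $R,M,G$ from Lemma 1.
3. Apply $u$ and observe $x'$. Put $\phi=\phi(x,u)$, $w=|\psi(u)|^2$ and $\tau=w/((1+\alpha/2)k)$.
4. With $(\cdot)_+$ denoting the positive part of a symmetric matrix, put
$$\Lambda^-=\Lambda^{1/2}(I-\tau M)\Lambda^{1/2},\qquad D=(\lambda I-\Lambda^--\phi\phi^\top)_+.$$
5. Replace $\Lambda$ and $\widehat W$ by
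$$\Lambda'=\Lambda^-+\phi\phi^\top+D,\qquad\widehat W'=\big(\widehat W\Lambda^-+\tau G\Lambda^{1/2}+(x'-\hat f(x,u))\phi^\top\big)(\Lambda')^{-1}.$$

While the estimated constraint is feasible, this is an ordinary CBF filter with recursive least squares. Otherwise it forgets about $k$ directions at rate $w/k$ while learning one direction at rate $w$. The rates are balanced so that $\det\Lambda$ still grows. The filter needs neither $C$ nor $\delta_s$. Step 2 is an $m$-dimensional problem, which is nonconvex in general.

Several ingredients have precedents. The ratio in step 2 is that of information-directed sampling [13]. Subspace forgetting is used in system identification [14], and parameter-error energies appear in adaptive CBFs [15]. Exploration costs governed by the action dimension are known in contextual bandits [16]. What we add is Lemma 1 and its use to decide what to forget.

**Lemma 2 (Pathwise inequality).** Suppose Assumption 1 holds. Consider at most $N$ calls, at arbitrary states $x_j$ and with arbitrary observations $x_j'$. Put $\varepsilon_j=x_j'-f_{W^\star}(x_j,u_j)$, and evaluate $\hat z_j,e_j,w_j$ at the chosen inputs. Then $\sum_jw_j\le\lambda\gamma_N/2$, and

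$$\sum_j\left[\frac{|x_j'-\hat z_j|^2}{1+2w_j}+\frac{e_j^2}{(1+\alpha)k}-|\varepsilon_j|^2\right]\le A_N:=\lambda C^2(1+\lambda\gamma_N).\tag{4}$$

The proof is in Appendix B. We use (4) to compare the real closed loop with one that always satisfies the barrier constraint.

**Theorem 1 (Transfer of safety guarantees).** Suppose Assumption 1 holds. Let a controller run for finitely many steps, possibly with resets. Suppose it calls Algorithm 1 at times determined by the past, at most $N$ times on every trajectory, and let $\mathbb P$ be the law of the run.

Let $\mathbb Q$ be the law obtained by replacing the mean of the next state, at each call, with a point of $Z(x)$ nearest to $\hat z(u)$. Then every event $\mathcal A$ satisfies

$$\mathbb P(\mathcal A)\le e^{K_N}\,\mathbb Q(\mathcal A)^{1/\rho_\alpha},\qquad K_N=\tfrac12A_N+n\lambda\gamma_N.$$

In particular, if the filter is called at every step of one episode, the system leaves $\mathcal S$ with probability at most $e^{K_H}\delta_s^{1/\rho_\alpha}$.

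The proof, in Appendix C, bounds a Rényi divergence between the two laws. Such divergences are a standard way to compare rare events [17].

### 3.2 Optimism-based Safe Learning without Calibration

We combine the filter with optimistic planning. As in the analyses of [2, 3], we assume an oracle that solves the planning problem whenever it is feasible.

Let $\overline W_t$ be the ridge estimate with regularizer $\lambda$ from all transitions before episode $t$. Let $\Sigma_t=\lambda I+\sum\phi\phi^\top$ be its design matrix. Define

$$\beta=\sqrt\lambda\,C+2\sqrt{\gamma_{TH}+2n\ln5+2\ell},$$

$$\mathrm{Ball}_t=\{W:\|W\|_F\le C,\ \|(W-\overline W_t)\Sigma_t^{1/2}\|_2\le\beta\}.$$

**Algorithm 2: Safe Learning without Calibration.** Keep one copy of Algorithm 1 throughout, updated only when called. In episode $t$:

1. Choose $(W_t,\pi_t)$ minimizing $J^\pi(W)$ over $W\in\mathrm{Ball}_t$ and $\pi\in\Pi_W$. If there is no such pair, choose any policy.
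2. At step $h$, compute $U_h=\sum_{i<h}|\Sigma_t^{-1/2}\phi(x_i^t,u_i^t)|^2$.
3. If $4\beta^2U_h\le1$, apply $\pi_t(x_h^t)$. Otherwise call Algorithm 1.

The sum $U_h$ excludes the current step. The planner may therefore take one highly uncertain action before the filter takes over. This makes every episode that uses the filter informative, so there are few such episodes.

**Theorem 2 (Main result).** Suppose $\Pi_{W^\star}$ is nonempty, which implies Assumption 1. Let $N=\lceil8H\beta^2\gamma_{TH}\rceil$. Algorithm 2 satisfies

$$\mathbb P(\text{failure})\le\delta_s+e^{K_N}\Big(T\delta_s\,e^{\sqrt{2(1+4C^2)\ell}}\Big)^{1/\rho_\alpha},\tag{5}$$

$$\mathbb E[\mathrm{Regret}_T]\le5H\beta\sqrt{\gamma_{TH}T}+HT\delta_s.\tag{6}$$

The proof is in Appendix D.

The quantity $T\delta_s$ is the risk certified for the whole run under known dynamics. When it is at most $1$, the regret is

$$\widetilde O\Big(H\sqrt{r(r+n+C^2/\alpha+\ell)T}\Big).$$

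For fixed $n,r,C,\alpha$, the term $K_N$ grows logarithmically in $H$ and doubly logarithmically in $T/\delta_s$. Hence, if $\delta_s\to0$ with $\ln(TH)=o(\ell)$, and $\alpha\to0$ slowly enough, (5) becomes

$$\mathbb P(\text{failure})\le\delta_s^{1/\rho-o(1)}.\tag{7}$$

**Remark 1.** In the general type, affinity in $u$ is used only to bound the dimension of the span of $\phi(x,\mathcal U)$. If $\hat f$ and $\phi$ are merely continuous in $u$, both theorems hold with $k$ replaced by any bound, at least $1$, on that dimension.

## 4 Results

### Optimality of the Exponents

**Theorem 3 (Lower bound).** Let $\mathcal U\subset\mathbb R^m$ be any compact convex set with nonempty interior. Fix one of the three types and $0<\rho'<\rho$. There exist

- maps $\hat f,\phi$ with $n\le m+2$ and $r=m+1$,
- a barrier $B$ that is respectively affine, concave or continuous,
- finitely many models satisfying Assumption 1 for constraint (3), and a constant $c>0$,

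with the following property. For all sufficiently small $\delta_s$, if $B(x_0)=\ell$ and $H\ge c\ell$, then every learner fails in its first episode with probability at least $\delta_s^{1/\rho'}$ under one of the models. The learner may be randomized and may know the list of models.

The proof is in Appendix E. By Proposition 1 these instances have risk level $\delta_s$. The exponent in (7) therefore cannot be increased for any of the three types, even if regret is ignored. This is a worst-case statement, and particular systems may be easier to learn.

### Required Depth of the Barrier

With $\alpha=1$, bound (5) gives failure probability at most $p$ once $\ell$ exceeds a threshold of order

$$\widetilde O\big(m\,[(n+C^2)r+\ln(1/p)]\big).$$

The number of features enters additively with $\ln(1/p)$. For bounded $n$ and $C$, the term $mr$ is also necessary.

**Proposition 2.** There is an absolute constant $c>0$ with the following property. If $m$ divides $r$ and $mr\ge1/c$, there is a family of models with $n=2$ and $C=1$, a horizon $H\le r^2$, and a valid affine barrier with $\ell\ge c\,mr$, such that every learner fails with probability at least $1/10$ under some model.

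The proof is in Appendix F.

The dependence on $C$ does not require the nominal model to be accurate. Consider an Euler discretization with period $\Delta$, noise intensity $\sigma$, and unknown vector field of parameter norm $C_0$. After normalizing the noise, $C=C_0\sqrt\Delta/\sigma$. The exponent $\eta b^2/(2L^2)$ in Proposition 1 does not depend on $\Delta$, since $\eta$, $\mu$ and $L^2$ are all proportional to it. At $\Delta=\sigma^2/C_0^2$, an arbitrarily large model error therefore affects the threshold only logarithmically, through the number of steps.

## 5 Conclusion

A valid CBF with a sufficiently small risk level allows safe no-regret learning without a calibrated model or backup controller. In the worst case, learning divides the safety exponent by a number between $m+1$ and $m+2$, which we have identified exactly for affine, concave and arbitrary barriers. The analysis relies on Gaussian noise of known covariance, correctly specified features, and a planning oracle for the regret bound. The optimal dependence of the prefactor on $n$ and $C$ remains open.

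# Appendix

## A Proof of Lemma 1

Let $u^\star$ be given by Assumption 1 and put $\psi^\star=\psi(u^\star)$. Since $\hat z(u^\star)+E\psi^\star\in Z(x)$, we have $|E\psi^\star|\ge e(u^\star)>0$. Hence $\psi^\star\ne0$, the ratio $R$ is finite and positive, and

$$|E\psi^\star|\ge e(u^\star)\ge R|\psi^\star|.\tag{8}$$

Let $P$ be the orthogonal projector onto the span of $\psi(\mathcal U)$. Its rank is at most $m+1$.

**General type, or rank at most $m$.** Take $M=P$ and $G=0$. By (8), $q(E)=\|EP\|_F^2\ge R^2$.

In the remaining cases the rank is $m+1$. Every affine function of $u$ then equals $\langle d,\psi(u)\rangle$ for a unique $d$ in the range of $P$.

**Affine type.** Write $Z(x)=\{z:\langle\xi,z\rangle\ge c\}$ with $|\xi|=1$. On $\mathcal U$ we have $e(u)=c-\langle\xi,\hat z(u)\rangle=\langle d,\psi(u)\rangle$. Put $v=d/|d|$ and $\kappa=R/|d|\in(0,1]$, and take

$$M=P-vv^\top,\qquad G=\kappa R\,\xi v^\top.$$

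Then $M$ is a projector of trace $m$, and $\|G\|_F\le R$.

Let $a=E^\top\xi$ and $t=\langle v,\psi^\star\rangle$. By (8), $t\ge\kappa|\psi^\star|>0$. Feasibility of $u^\star$ gives

$$|d|\,t=e(u^\star)\le\langle a,\psi^\star\rangle\le t\big(\langle a,v\rangle+|Ma|/\kappa\big).$$

Thus $\kappa\langle a,v\rangle\ge R-|Ma|$, and

$$q(E)\ge|Ma|^2+2R(R-|Ma|)=R^2+(R-|Ma|)^2\ge R^2.$$

**Convex type.** Choose the unit vector $v$ in the range of $P$ for which $\langle v,\psi(u)\rangle$ is a positive constant $t$. The set $Z(x)-\hat z(\mathcal U)$ is closed and convex. Its point of least norm has norm $\min_ue(u)\ge Rt$. Let $\xi$ be the unit vector in the direction of that point. Since $E\psi^\star$ belongs to the set,

$$\langle\xi,E\psi^\star\rangle\ge Rt.\tag{9}$$

Put $M_0=P-(1-s^2)vv^\top$ and $E'=E+(s^{-1}-1)R\,\xi v^\top$. By (8) and (9),

$$|E'\psi^\star|^2\ge R^2\big(|\psi^\star|^2+(s^{-2}-1)t^2\big)=R^2\,\psi^{\star\top}M_0^\dagger\psi^\star,$$

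where $\dagger$ denotes the pseudoinverse. Cauchy–Schwarz now gives

$$R^2\le\|E'\|_{M_0}^2=\|E\|_{M_0}^2+2s(1-s)R\,\xi^\top Ev+(1-s)^2R^2.$$

This is the inequality $q(E)\ge R^2$ for

$$M=\frac{M_0}{s(2-s)},\qquad G=\frac{1-s}{2-s}R\,\xi v^\top.$$

Since $s>1/2$, we have $M\preceq2I$. Finally, $s^2+ms=m$ gives

$$\operatorname{tr}M=\frac{m+s^2}{s(2-s)}=\frac ms=m+s.\qquad∎$$

## B Proof of Lemma 2

The matrix $D$ raises every eigenvalue below $\lambda$ to $\lambda$. Thus $\Lambda\succeq\lambda I$ at every call, and $\tau\le w\le\alpha/12$. Also $(1-2\tau)\Lambda\preceq\Lambda^-\preceq\Lambda$, so $0\preceq D\preceq2\tau\lambda I$.

**The sum of the $w_j$.** Using $\operatorname{tr}M\le k$, $M\preceq2I$ and $k\ge1$,

$$\ln\frac{\det(\Lambda^-+\phi\phi^\top)}{\det\Lambda}\ge\ln(1+w)-\frac{\tau k}{1-2\tau}\ge\frac w{1+w}-\frac w{1+\alpha/2-2w}\ge\frac{\alpha w}6.$$

The last step uses $\alpha/2-3w\ge\alpha/4$ and $(1+w)(1+\alpha/2-2w)\le3/2$.

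Adding $D$ increases the log determinant by at least $\operatorname{tr}D/\lambda$, because $\ln(\lambda/\nu)\ge(\lambda-\nu)/\lambda$. The final matrix therefore satisfies

$$\ln\det(\Lambda_{\rm end}/\lambda)\ge\frac2\lambda\sum_jw_j+\frac1\lambda\sum_j\operatorname{tr}D_j.$$

On the other hand, $\Lambda_{\rm end}\preceq\lambda I+\sum_j\phi_j\phi_j^\top+\sum_jD_j$. Concavity of $\ln\det$ gives

$$\ln\det(\Lambda_{\rm end}/\lambda)\le\gamma_N+\frac1\lambda\sum_j\operatorname{tr}D_j.$$

The trace terms cancel, leaving $\sum_jw_j\le\lambda\gamma_N/2$.

**Inequality (4).** For one call, write $E_W=(W-\widehat W)\Lambda^{1/2}$ and

$$\Phi(W)=\|E_W\|_F^2-\tau q(E_W)+|x'-f_W(x,u)|^2+\|W\|_D^2.$$

Completing the square shows that $\Phi(W)=\|W-\widehat W'\|_{\Lambda'}^2+\min\Phi$.

Let $\mathcal V=\|W^\star-\widehat W\|_\Lambda^2$, and let $\mathcal V'$ be its updated value. Lemma 1 gives the following bound, which also holds in step 1, where $R=0$:

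$$\mathcal V'+\min\Phi=\Phi(W^\star)\le\mathcal V-\tau R^2+|\varepsilon|^2+2\tau\lambda C^2.$$

For any matrix $E$,

$$\tau q(E)\le2\tau\|E\|_F^2+2\tau R\|E\|_F\le\tfrac12\|E\|_F^2+4\tau^2R^2.$$

Consequently

$$\min\Phi\ge\min_E\big\{\tfrac12\|E\|_F^2+|x'-\hat z-E\psi|^2\big\}-4\tau^2R^2=\frac{|x'-\hat z|^2}{1+2w}-4\tau^2R^2.$$

The chosen input satisfies $e^2=R^2w$. Since $4\tau\le(\alpha/3)/(1+\alpha/2)$,

$$\tau(1-4\tau)R^2\ge\frac{1+\alpha/6}{(1+\alpha/2)^2}\cdot\frac{e^2}k\ge\frac{e^2}{(1+\alpha)k}.$$

Combining these estimates gives

$$\mathcal V'+\frac{|x'-\hat z|^2}{1+2w}+\frac{e^2}{(1+\alpha)k}\le\mathcal V+|\varepsilon|^2+2w\lambda C^2.$$

Sum over the calls. Initially $\mathcal V\le\lambda C^2$, and $2\sum_jw_j\le\lambda\gamma_N$. This proves (4). ∎

## C Proof of Theorem 1

At call $j$, let $z_j\in Z(x_j)$ be the selected nearest point. Put $\Delta_j=z_j-\hat z_j$ and $\zeta_j=x_j'-z_j$. Then $|\Delta_j|=e_j$, and $\zeta_j$ is conditionally standard Gaussian under $\mathbb Q$. Lemma 2 holds on every trajectory, so

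$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\frac12\sum_j(|\zeta_j|^2-|\varepsilon_j|^2)\Big)\le e^{A_N/2}\prod_jX_j,$$

where

$$2\ln X_j=|\zeta_j|^2-\frac{|\zeta_j+\Delta_j|^2}{1+2w_j}-\frac{|\Delta_j|^2}{(1+\alpha)k}.$$

Let $p=\rho_\alpha/(\rho_\alpha-1)$ and $v=2w_j$. Since $v\le\alpha$, we have $\rho_\alpha-1-v\ge(1+\alpha)k\ge1$. A Gaussian integral gives

$$\mathbb E\exp\Big(\frac p2|\zeta|^2-\frac{p|\zeta+\Delta|^2}{2(1+v)}\Big)=\Big(\frac{1+v}{1-(p-1)v}\Big)^{n/2}\exp\Big(\frac{p|\Delta|^2}{2(\rho_\alpha-1-v)}\Big).$$

The last term of $\ln X_j$ offsets the exponential factor. For the other factor,

$$\ln\frac{1+v}{1-(p-1)v}\le v+\frac v{\rho_\alpha-1-v}\le2v.$$

Thus $\mathbb E_{\mathbb Q}[X_j^p\mid\text{past}]\le e^{2nw_j}$, and the running product of $X_j^pe^{-2nw_j}$ is a $\mathbb Q$-supermartingale. The bound on $\sum_jw_j$ yields $\mathbb E_{\mathbb Q}\prod_jX_j^p\le e^{n\lambda\gamma_N}$. By Hölder's inequality,

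$$\mathbb P(\mathcal A)\le e^{A_N/2+n\lambda\gamma_N/p}\,\mathbb Q(\mathcal A)^{1/\rho_\alpha}.$$

If every step is a call, then $\mathbb Q$ is the law of a process in Definition 1. This gives the last claim. ∎

## D Proof of Theorem 2

**Confidence sets.** We use Theorem 1 of [18]. For predictable features and conditionally standard Gaussian scalars $\xi_j$, it states that with probability at least $1-\delta$, at all times,

$$\Big|\Sigma^{-1/2}\sum_j\xi_j\phi_j\Big|^2\le\ln\det(\Sigma/\lambda)+2\ln(1/\delta),\qquad\Sigma=\lambda I+\sum_j\phi_j\phi_j^\top.$$

Apply it with $\delta=5^{-n}\delta_s$ to $\xi_j=\langle a,\varepsilon_j\rangle$, for $a$ in a $\frac12$-net of the unit sphere of size at most $5^n$. Since

$$(\overline W_t-W^\star)\Sigma_t^{1/2}=\Big(\sum_j\varepsilon_j\phi_j^\top-\lambda W^\star\Big)\Sigma_t^{-1/2},$$

the events $\mathcal G_t=\{W^\star\in\mathrm{Ball}_t\}$ hold simultaneously with $\mathbb P$-probability at least $1-\delta_s$.

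On $\mathcal G_t$ the planning problem is feasible, $J^{\pi_t}(W_t)\le\inf_{\pi\in\Pi_{W^\star}}J^\pi(W^\star)$, and

$$|(W^\star-W_t)\phi|^2\le\min\{4\beta^2|\Sigma_t^{-1/2}\phi|^2,\ 4C^2\}.\tag{10}$$

**Number of calls.** Let $Y_t=\min\{1,4\beta^2U_H\}$ in episode $t$. We have $\det\Sigma_{t+1}\ge(1+U_H)\det\Sigma_t$ and $Y_t\le8\beta^2\ln(1+U_H)$. Hence, on every trajectory,

$$\sum_{t<T}Y_t\le8\beta^2\gamma_{TH}.\tag{11}$$

An episode containing a call has $Y_t=1$. There are therefore at most $N$ calls, and Theorem 1 applies.

**Safety.** Let $\mathcal A_t$ be the event of failure in episode $t$. Condition on a history before that episode for which $\mathcal G_t$ holds. Let $\mathbb Q_t$ be the conditional law of the episode under $\mathbb Q$. Define $\mathbb Q_t'$ by also replacing $W^\star$ with $W_t$ at the steps that use $\pi_t$. Under $\mathbb Q_t'$ every conditional mean lies in $Z(x_h^t)$, so $\mathbb Q_t'(\mathcal A_t)\le\delta_s$.

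The steps that use $\pi_t$ form an initial segment of the episode. By (10) and the switching rule, the squared differences between the means of $\mathbb Q_t$ and $\mathbb Q_t'$ sum to at most $1$ over all but the last of these steps. The last contributes at most $4C^2$.

Put $b^2=1+4C^2$. For $p>1$, the likelihood ratio $d\mathbb Q_t/d\mathbb Q_t'$ thus has $p$-th moment at most $e^{p(p-1)b^2/2}$ under $\mathbb Q_t'$. Hölder's inequality gives $\mathbb Q_t(\mathcal A_t)\le\delta_se^{pb^2/2+\ell/p}$. Choosing $p=\sqrt{2\ell}/b$ yields

$$\mathbb Q_t(\mathcal A_t)\le\delta_se^{b\sqrt{2\ell}}.$$

If that choice has $p\le1$, the right side exceeds $1$ and the bound holds trivially.

It follows that $\mathbb Q(\bigcup_t(\mathcal A_t\cap\mathcal G_t))\le T\delta_se^{b\sqrt{2\ell}}$. Apply Theorem 1 to this event and add $\mathbb P(\bigcup_t\mathcal G_t^c)\le\delta_s$. This proves (5).

**Regret.** Condition again on a history satisfying $\mathcal G_t$, and let $y_t$ be the conditional mean of $Y_t$ under $\mathbb P$. Let $\sigma$ be the first $h<H$ with $4\beta^2U_{h+1}>1$, or $H$ if there is none. It is a stopping time, since the inputs through step $\sigma$ are given by $\pi_t$.

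By (10), the KL divergence between the laws of $(x_0,\dots,x_\sigma)$ under $W^\star$ and $W_t$ is at most $y_t/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{y_t}/2$. The expected cost before time $\sigma$ is thus at most $J^{\pi_t}(W_t)+H\sqrt{y_t}/2$. The remaining expected cost is at most $Hy_t$, because $\sigma<H$ implies $Y_t=1$.

The conditional regret of the episode is therefore at most $\frac32H\sqrt{y_t}$. Sum over episodes using Cauchy–Schwarz and (11). The events $\mathcal G_t^c$ contribute at most $HT\delta_s$. This proves (6). ∎

## E Proof of Theorem 3

We compare the candidate models with a reference system that no controller can keep safe. This type of change of measure also underlies the survival bandit lower bounds of [10].

**Lemma 3.** Let $W_i$ be finitely many models with probability weights $p_i$. Let $f_0(x,u)$ be any Borel function, and put $Y=B(f_0(x,u)+\varepsilon)-B(x)$. Suppose there are positive constants $c_0,c_1,\rho_0$ such that, for all $x,u$,

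$$\mathbb EY^2\le c_1,\qquad-\mathbb EY\ge c_0,\qquad-\mathbb EY\ge\frac{\rho_0}2\sum_ip_i|f_0(x,u)-f_{W_i}(x,u)|^2.$$

If $B(x_0)=\ell$, then every learner exits by time $H_0=\lceil2\ell/c_0\rceil$ with probability at least $e^{-(1+o(1))\ell/\rho_0}$ under some $W_i$. The $o(1)$ term is uniform over learners as $\ell\to\infty$.

*Proof.* Let $\mathbb P_0$ and $\mathbb P_i$ be the laws under $f_0$ and $f_{W_i}$. Let $\mathcal A$ be the event of exit by time $H_0$, and let $\sigma$ be the minimum of the exit time and $H_0$. Chebyshev's inequality, applied to the martingale part of $B(x_{H_0})$, gives $\mathbb P_0(\mathcal A)\ge1-c_1H_0/\ell^2=1-o(1)$.

The overshoot below zero is at most the largest absolute increment, so $\mathbb E_0B(x_\sigma)\ge-\sqrt{c_1H_0}$. For the laws stopped at $\sigma$, the chain rule and optional stopping give

$$\sum_ip_i\,\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\ell-\mathbb E_0B(x_\sigma)}{\rho_0}\le\frac{\ell+\sqrt{c_1H_0}}{\rho_0}.$$

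Choose $i$ with the smallest divergence. Data processing gives $\mathbb P_0(\mathcal A)\ln(1/\mathbb P_i(\mathcal A))\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)+\ln2$, which proves the claim. ∎

It remains to satisfy Lemma 3 with some $\rho_0>\rho'$. In all three constructions, $\phi(x,u)$ is a constant multiple of $\tilde u=(1,u)$. After an affine change of input coordinates, we may assume $[-1,1]^m\subset\mathcal U$.

**Affine type.** The Kiefer–Wolfowitz theorem [19] gives finitely many $u_i\in\mathcal U$ and weights $p_i$ such that $V=\sum_ip_i\tilde u_i\tilde u_i^\top$ satisfies $\tilde u^\top V^{-1}\tilde u\le m+1$ on $\mathcal U$, with equality at each $u_i$. Put $a_i(u)=\tilde u_i^\top V^{-1}\tilde u/(m+1)$. Then

$$a_i(u_i)=1,\qquad\sum_ip_ia_i(u)^2\le\frac1{m+1}.$$

Take $n=1$, $B(x)=x$ and $f_{W_i}=x-\frac12+a_i(u)$. Constraint (3) reads $z\ge x+\frac12$, and $u_i$ satisfies it in model $i$. The reference $f_0=x-\frac12$ satisfies Lemma 3 with $\rho_0=m+1$.

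The other two types use the following reduction.

**Lemma 4.** Let $a_i$ be finitely many real affine functions with weights $p_i$. Let $g$ be continuous, and suppose $V(u):=\sum_ip_i(g(u)-a_i(u))^2$ is positive on $\mathcal U$. Let $\mathcal K\subset\mathbb R\times\mathcal U$ be compact and contain a point $(a_i(u_i),u_i)$ for each $i$. Suppose

$$(t-g(u))^2>\rho_1V(u)\qquad\text{for all }(t,u)\in\mathcal K.\tag{12}$$

Then, for every $0<\rho_0<\rho_1$, the hypotheses of Lemma 3 hold for a family with $n=m+2$ that satisfies Assumption 1 for (3). If $\mathcal K$ is convex, the barrier is concave.

*Proof.* Put $\mathcal K_\Gamma=\{(t,\Gamma u):(t,u)\in\mathcal K\}$ and $d(u)=\operatorname{dist}((g(u),\Gamma u),\mathcal K_\Gamma)$. For large $\Gamma$ we have $d^2\ge\rho_1V$ on $\mathcal U$. Otherwise, counterexamples as $\Gamma\to\infty$ would have a limit point in $\mathcal K$ violating (12). Fix such a $\Gamma$. Then $d$ is bounded above and bounded away from zero.

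Choose $\theta\in(0,1)$ with $\theta^2\rho_1\ge\rho_0$, and a large scale $\nu$. For $x=(y_0,y)\in\mathbb R\times\mathbb R^{m+1}$, define

$$B(x)=y_0-\frac\theta2\operatorname{dist}(y,\nu\mathcal K_\Gamma)^2,\qquad c_\theta=\frac12+\frac{m+1}2\ln\frac1{1-\theta},$$

$$f_{W_i}(x,u)=\big(B(x)+c_\theta,\ \nu a_i(u),\ \nu\Gamma u\big).$$

If $\mathcal K$ is convex, then $B$ is concave. In model $i$, the input $u_i$ places the mean of the next $y$ in $\nu\mathcal K_\Gamma$. Hence

$$\mathbb Ee^{-B(x')}\le e^{-B(x)-c_\theta+1/2}(1-\theta)^{-(m+1)/2}=e^{-B(x)},$$

which is Assumption 1.

Define $f_0$ by replacing $a_i$ with $g$. The increments $Y$ have bounded second moments. For $\nu$ large enough, uniformly in $u$,

$$-\mathbb EY\ge\frac\theta2\big(\nu d(u)-\sqrt{m+1}\big)^2-c_\theta\ge\frac{\theta^2}2\nu^2d(u)^2\ge\frac{\rho_0}2\nu^2V(u).$$

Since $\nu^2V(u)=\sum_ip_i|f_0-f_{W_i}|^2$ is bounded away from zero, all hypotheses of Lemma 3 hold. ∎

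**General type.** Take the $m+2$ points $u_0=0$, $u_j=\mathbf e_j$ for $1\le j\le m$, and $u_{m+1}=-\sum_j\mathbf e_j$. Put $b_0=-(m+1)$ and $b_j=1$ for $j\ge1$. Values $v_j$ at these points are interpolated by an affine function exactly when $\sum_jb_jv_j=0$.

Choose a continuous $g$ with $g(u_j)=-1/((m+2)b_j)$. For each $i=0,\dots,m+1$, the criterion gives an affine function with

$$a_i(u_j)=g(u_j)+\mathbf 1\{i=j\}/b_j.$$

Use uniform weights and $\mathcal K=\{(a_j(u_j),u_j):0\le j\le m+1\}$.

The $m+1$ differences $a_i-a_0$ are linearly independent, so their span contains the constant $1$. They have no common zero, and hence $V>0$. At the point of $\mathcal K$ above $u_j$,

$$(t-g(u_j))^2=b_j^{-2}=(m+2)V(u_j).$$

Thus (12) holds for every $\rho_1<m+2$.

**Convex type.** Here $k=m+s$, which satisfies $k^2=m(1+k)$. For $L>1$, take the functions

- $a_0(u)=1$, with weight $1/(1+k)$;
- $a_{\pm j}(u)=\pm L\langle\mathbf e_j,u\rangle-1/k$ for $1\le j\le m$, each with weight $k/(2m(1+k))$.

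Let $\omega(u)=\sqrt{1+L^2|u|^2}$. Direct calculation gives $\sum_ip_ia_i=0$ and $\sum_ip_ia_i^2=\omega^2/k$. With $g=-\omega/k$, we obtain $V=(1+k)\omega^2/k^2>0$.

Let $\mathcal K$ be the convex hull of $(1,0)$ and the points $(L-1/k,\pm\mathbf e_j)$. It meets the graph of every $a_i$. Put $\vartheta=(L-1/k)/\sqrt{1+L^2}\in(0,1)$. The inequality $t\ge\vartheta\,\omega(u)$ holds at the generating points, and hence on $\mathcal K$ because $\omega$ is convex. Therefore, on $\mathcal K$,

$$\frac{(t-g(u))^2}{V(u)}\ge\frac{(1+\vartheta k)^2}{1+k}.$$

The right side tends to $1+k$ as $L\to\infty$. Thus (12) can be met for every $\rho_1<\rho$, which completes the proof of Theorem 3. ∎

## F Proof of Proposition 2

We use the standard hypercube argument for linear bandits [20, Chapter 24]. Let $J=r/m$, $\mu=1/(2\sqrt J)$ and $\mathcal U=[-1,1]^m$. Partition $\mathbb R$ into $J$ sets of equal Gaussian measure, and let $j(y)$ be the index of the set containing $y$. For $\theta\in(\{\pm1\}^m)^J$, consider the state $(a,y)$ with dynamics

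$$a'=a-\mu+\frac{2\mu}m\langle\theta_{j(y)},u\rangle+\varepsilon^{(1)},\qquad y'=\varepsilon^{(2)}.$$

With $\phi=\mathbf e_{j(y)}\otimes u/\sqrt m$, the parameter has Frobenius norm $1$. For $B=2\mu a$, constraint (3) asks that $a$ have drift at least $\mu$. The input $u=\theta_{j(y)}$ achieves this.

Take $H=\lfloor r^2/64\rfloor$ and $a_0=\mu H/10$. For large $mr$, the depth $\ell=\mu^2H/5$ is at least a constant times $mr$.

Flipping one sign of $\theta$ changes the law of the episode by a KL divergence of at most

$$\frac2{mr}\Big(1+\frac HJ\Big)\le\frac1{16},$$

provided $mr\ge64$. The total variation distance is then below $0.18$. The variable $y_h$ is independent of the rest of the history at time $h$, so the same bound holds for the law of $u_h$ given $y_h$.

For uniform $\theta$, the variable

$$S=\frac1{Hm}\sum_{h<H}\langle\theta_{j(y_h)},u_h\rangle\in[-1,1]$$

therefore has mean at most $0.18$. Markov's inequality applied to $1+S$ gives $\mathbb P(S<0.4)>0.15$. On this event the total drift of $a$ is below $-\mu H/5$.

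The total noise in $a$ exceeds $\mu H/10$ with probability at most $e^{-\mu^2H/200}$, which is below $0.05$ for large $mr$. Hence $a_H<0$ with probability at least $1/10$ on average over $\theta$, and so for some $\theta$. ∎
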